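\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{mathtools,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep}
\allowdisplaybreaks

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
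\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\begin{document}

\title{\textsf{Baillon-Bruck-Reich beyond linear and odd mappings:
strong convergence from symmetry or polynomial structure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartz, Bauschke, and Gao proved that the Krasnosel'ski\u\i-Mann iteration
with divergent-series parameters converges \emph{strongly} for every linear
nonexpansive mapping on a Hilbert space. They asked whether oddness can
replace linearity.

We prove that much less suffices. In a uniformly convex Banach space, it is
enough that the mapping commute with one bounded linear operator without
essential spectrum in $[0,+\infty[$, or with a compact group whose invariant
vectors form a finite-dimensional space. In Hilbert space, no symmetry is
needed if the mapping is \emph{polynomial} near one of its fixed points.
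Each hypothesis is sharp in a precise sense. In particular, we construct a
\emph{real-analytic} nonexpansive mapping for which strong convergence fails
for every admissible parameter sequence.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\mybluebox]{equation}
\text{$X$ is a uniformly convex real Banach space,}
\end{empheq}
that $C\subseteq X$ is closed and convex, that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:T}
\text{$T\colon C\to C$ is nonexpansive and $F:=\Fix T\neq\varnothing$,}
\end{empheq}
and that
\begin{empheq}[box=\mybluebox]{equation}
\label{e:lambda}
\text{$(\lambda_n)_\nnn$ lies in $[0,1]$ and
$\textstyle\sum_\nnn(1-\lambda_n)\lambda_n=+\infty$.}
\end{empheq}
Write $T_\lambda:=(1-\lambda)\Id+\lambda T$. By an \emph{orbit} we mean a
sequence produced by the \emph{Krasnosel'ski\u\i-Mann iteration}
\begin{equation}
x_0\in C,\qquad(\forall\nnn)\quad x_{n+1}:=T_{\lambda_n}x_n.
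\end{equation}
This scheme underlies many splitting methods (see \cite{BC2017}). Its basic
properties are classical.

\begin{fact}[Browder, Groetsch, Reich]
\label{f:basic}
The set $F$ is closed and convex, and the following hold.
\begin{enumerate}[(i)]
\item If $(z_n)_\nnn$ lies in $C$, $z_n\rightharpoonup z$, and
$z_n-Tz_n\to0$, then $z\in F$.
\item Every orbit is Fej\'er monotone with respect to $F$ and satisfies
$x_n-Tx_n\to0$.
\item If $X$ is a Hilbert space, then every orbit has a weak limit in $F$.
\end{enumerate}
\end{fact}
\begin{proof}
Convexity of $F$ follows from strict convexity of $X$. For (i), (ii), and
(iii), see \cite{Browder}, \cite{Groetsch}, and \cite[Theorem~2]{Reich},
respectively.
\end{proof}

Convergence in (iii) need not be strong; see \cite{GL}, \cite{Hundal}, and
the recent construction in \cite{BT}. The two positive results closest to
ours are the following.

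\begin{fact}[Baillon-Bruck-Reich]
\label{f:BBR}
If $C=-C$, $T$ is odd, and $\lambda_n\equiv\lambda\in\left]0,1\right[$, then
every orbit converges strongly to a point in $F$.
\end{fact}
\begin{proof}
See \cite{BBR}.
\end{proof}

\begin{fact}[Bartz-Bauschke-Gao]
\label{f:BBG}
If $C=X$ is a Hilbert space and $T$ is linear, then every orbit converges
strongly to $P_Fx_0$.
\end{fact}
\begin{proof}
This is the main result of \cite{BBG}, which extends \cite{BG}.
\end{proof}

Earlier work on the linear case includes \cite{Dotson} and a 2005 thesis by
Vaisman cited in \cite{CSV}. Whether Fact~\ref{f:BBR} holds for all
parameters satisfying \eqref{e:lambda} was asked, for Hilbert spaces, in
\cite{BBG}. In nonlinear ergodic theory, Br\'ezis and Browder \cite{BB} and
Wittmann \cite{Wittmann} relaxed oddness to inequalities that control
$\|Tx+Ty\|$ by $\|x+y\|$.

We say that $T$ \emph{commutes} with $S\colon X\to X$ if $S(C)\subseteq C$
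and $TS=ST$ on $C$. Thus oddness is commutation with $-\Id$. The relevant
property of $U=-\Id$ turns out to be
\begin{equation}
\label{e:spec}
(\forall\rho\geq0)\quad
\text{$U-\rho\Id$ has closed range and finite-dimensional kernel.}
\end{equation}
This holds whenever the essential spectrum of $U$ misses $[0,+\infty[$.

\emph{Our aim is to prove strong convergence, for all parameters satisfying
\eqref{e:lambda}, when $T$ commutes with any bounded linear operator
satisfying \eqref{e:spec}, when $T$ commutes with a suitable compact group,
and, in Hilbert space, when $T$ is polynomial near a fixed point.}

The single choice $U=-\Id$ already contains Facts~\ref{f:BBR} and
\ref{f:BBG} and covers the question in \cite{BBG}. The two symmetry results
come from a property of \emph{all} nonexpansive mappings satisfying
\eqref{e:T}: errors of different orbits cannot cancel each other
(Proposition~\ref{p:normal}).

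Section~\ref{s:main} is devoted to the main result (Theorem~\ref{t:main}).
Section~\ref{s:sharp} shows in what sense its hypotheses are sharp, and
Section~\ref{s:last} lists what remains open. Unexplained notation is that
of \cite{BC2017}.

\section{Main result}
\label{s:main}

We begin by comparing two averaging processes. The use of Bernoulli trials
to analyze the Krasnosel'ski\u\i-Mann iteration is due to Baillon and Bruck
\cite{BaBr} and to Cominetti, Soto, and Vaisman \cite{CSV}.

\begin{proposition}
\label{p:compare}
Let $(x_n)_\nnn$, $(x'_n)_\nnn$, $(y_n)_\nnn$, $(y'_n)_\nnn$ be bounded
sequences in $X$ such that
\[
x_{n+1}=(1-\lambda_n)x_n+\lambda_nx'_n,\qquad
y_{n+1}=(1-\lambda_n)y_n+\lambda_ny'_n.
\]
Suppose that there are numbers $\alpha_n\geq0$ with
\begin{equation}
\label{e:hyp}
(\forall i,j\in\NN)\quad
\|x'_i-y'_j\|^2\leq\|x_i-y_j\|^2+\alpha_i+\alpha_j.
\end{equation}
Then, for every $m\in\NN$,
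\[
\limsup_n\|x_n-y_n\|^2\leq
\limsup_n\max\big\{\|x_m-y'_n\|^2,\|x'_n-y_m\|^2\big\}
+2\sum_{n\geq m}\lambda_n\alpha_n.
\]
\end{proposition}
\begin{proof}
Tails of $(\lambda_n)_\nnn$ satisfy \eqref{e:lambda}, so we may take $m=0$.
Define a bounded function $\psi$ on $\mathbb Z$ by
$\psi(0):=\|x_0-y_0\|^2$ and, for $k\geq1$,
\[
\psi(k):=\sup_{n\geq k-1}\|x'_n-y_0\|^2,\qquad
\psi(-k):=\sup_{n\geq k-1}\|x_0-y'_n\|^2.
\]
Let $B_k,\tilde B_k$ $(k\in\NN)$ be independent $\{0,1\}$-valued random
variables with $\EE B_k=\EE\tilde B_k=\lambda_k$, and set
\[
Z_{i,j}:=\psi\Big(\sum_{k<i}B_k-\sum_{k<j}\tilde B_k\Big)
+\sum_{k<i}\alpha_kB_k+\sum_{k<j}\alpha_k\tilde B_k.
\]
We show by induction on $i+j$ that
\begin{equation}
\label{e:EZ}
\|x_i-y_j\|^2\leq\EE Z_{i,j}.
\end{equation}
Let $\tau$ be the largest $k<i$ with $B_k=1$, and let $\tilde\tau$ be the
largest $l<j$ with $\tilde B_l=1$; the value is $-1$ if no such index exists.
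With $x'_{-1}:=x_0$ and $y'_{-1}:=y_0$, the recursions give
$x_i=\EE x'_\tau$ and $y_j=\EE y'_{\tilde\tau}$. By Jensen's inequality,
\eqref{e:EZ} follows once we know that
\begin{equation}
\label{e:cond}
\|x'_k-y'_l\|^2\leq\EE[Z_{i,j}\mid\Omega]
\end{equation}
for each event $\Omega=\{\tau=k,\ \tilde\tau=l\}$ of positive probability.

If $k,l\geq0$, then $Z_{i,j}=Z_{k,l}+\alpha_k+\alpha_l$ on $\Omega$, and
$Z_{k,l}$ is independent of $\Omega$. So \eqref{e:cond} follows from
\eqref{e:hyp} and the induction hypothesis. If $k\geq0$ and $l=-1$, then on
$\Omega$ the argument of $\psi$ lies in $\{1,\dots,k+1\}$, whence
$Z_{i,j}\geq\|x'_k-y_0\|^2$. The case $k=-1$, $l\geq0$ is symmetric. If
$k=l=-1$, then $Z_{i,j}=\psi(0)$ on $\Omega$; this also starts the
induction. Hence \eqref{e:EZ} holds.

The sum $Y_n:=\sum_{k<n}(B_k-\tilde B_k)$ has independent, centered,
uniformly bounded terms, and its variance
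$2\sum_{k<n}(1-\lambda_k)\lambda_k$ tends to $+\infty$. By the central limit
theorem, $|Y_n|\to+\infty$ in probability. Therefore
$\limsup_n\EE\psi(Y_n)\leq\limsup_{|k|\to\infty}\psi(k)$. Now take $i=j=n$
in \eqref{e:EZ}.
\end{proof}

For $n\geq m$, put $T_{n,m}:=T_{\lambda_{n-1}}\cdots T_{\lambda_m}$, where
$T_{m,m}:=\Id$. A sequence $\bz=(z_n)_\nnn$ in $C$ is an
\emph{almost-orbit} if
\[
\omega_m(\bz):=\sup_{n\geq m}\|z_n-T_{n,m}z_m\|\to0
\quad\text{as $m\to\infty$.}
\]
Orbits, including constant sequences in $F$, are almost-orbits. This notion
and the next proposition are adapted from Bruck \cite{Bruck}, Miyadera and
Kobayasi \cite{MK}, and Reich \cite{Reich}.

\begin{proposition}
\label{p:almost}
Let $\by$ and $\bz$ be almost-orbits. Then $\lim_n\|y_n-z_n\|$ exists, $\bz$
is bounded, and $z_n-Tz_n\to0$. Moreover, the almost-orbits form a closed
convex subset of $\ell^\infty(X)$.
\end{proposition}
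\begin{proof}
For $n\geq m$ we have
$\|y_n-z_n\|\leq\|y_m-z_m\|+\omega_m(\by)+\omega_m(\bz)$, so
$d:=\lim_n\|y_n-z_n\|$ exists and is finite. Taking for $\by$ a constant
sequence in $F$ shows that $\bz$ is bounded. Fact~\ref{f:basic}(ii), applied
to $(T_{n,m}z_m)_{n\geq m}$, gives
$\limsup_n\|z_n-Tz_n\|\leq2\omega_m(\bz)$ for each $m$. Closedness follows
from the estimate $\omega_m(\bw)\leq\omega_m(\bz)+2\sup_n\|w_n-z_n\|$, valid
for every sequence $\bw$ in $C$.

To prove convexity, let $\bw:=(1-t)\by+t\bz$ with $0<t<1$. Choose arbitrary
integers $n(m)\geq m$, and put
\[
a_m:=\frac{T_{n(m),m}w_m-y_{n(m)}}{t},\qquad
b_m:=\frac{z_{n(m)}-T_{n(m),m}w_m}{1-t}.
\]
Nonexpansiveness yields $\limsup_m\|a_m\|\leq d$ and
$\limsup_m\|b_m\|\leq d$, while $\|ta_m+(1-t)b_m\|\to d$. By uniform
convexity, $T_{n(m),m}w_m-w_{n(m)}=t(1-t)(a_m-b_m)\to0$. Hence
$\omega_m(\bw)\to0$.
\end{proof}

Fix a free ultrafilter $\mathcal U$ on $\NN$. Since $X$ is reflexive, an
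almost-orbit $\bz$ has a weak limit $\bar z$ along $\mathcal U$. Bounded
subsets of the closed span of $\bz$ are weakly metrizable, so $\bar z$ is
also the weak limit of a subsequence. Thus $\bar z\in F$ by
Fact~\ref{f:basic}(i). Define the \emph{error} of $\bz$ and the
\emph{error cone} by
\[
e(\bz):=(z_n-\bar z)_\nnn,\qquad
K:=\big\{a\,e(\bz)\;\big|\;a\geq0,\ \text{$\bz$ is an almost-orbit}\big\}.
\]
The map $e$ is affine, so $K$ is a convex cone. We equip $\ell^\infty(X)$
with the seminorm
\[
|\bu|:=\limsup_n\|u_n\|.
\]
For $\bu\in K$, this limit superior is a limit by
Proposition~\ref{p:almost}, and $u_n\rightharpoonup0$ along $\mathcal U$.
An almost-orbit $\bz$ converges strongly if and only if $|e(\bz)|=0$.

By uniform convexity, we may fix $\gamma\in\left]0,1\right[$ such that
\begin{equation}
\label{e:gamma}
\|x\|\leq1,\quad\|y\|\leq1,\quad\|x-y\|\geq\tfrac13
\quad\Rightarrow\quad\|x+y\|\leq2(1-\gamma).
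\end{equation}

\begin{proposition}[errors do not cancel]
\label{p:normal}
For all $\bu,\bv\in K$, we have $|\bu+\bv|\geq\gamma|\bu|$.
\end{proposition}
\begin{proof}
Write $\bu=a\,e(\by')$ and $\bv=b\,e(\bz')$. We may assume that $|\bu|>0$
and, after scaling, that $a+b=1$. Put $d:=|\bu|$, $\eta:=|\bu+\bv|$, and
$q:=a\bar y'+b\bar z'\in F$. By Proposition~\ref{p:almost},
\[
\by:=q+\bu=a\by'+b\bar z'\qquad\text{and}\qquad
\bz:=q+\bv=a\bar y'+b\bz'
\]
are almost-orbits. Apply Proposition~\ref{p:compare}, with
$\alpha_n\equiv0$, to $(T_{n,m}y_m)_{n\geq m}$, $(T_{n,m}z_m)_{n\geq m}$,
and their images under $T$. In view of Fact~\ref{f:basic}(ii), this gives
\begin{equation}
\label{e:uv}
|\bu-\bv|\leq\limsup_n\max\big\{\|u_m-v_n\|,\|u_n-v_m\|\big\}
+2\omega_m(\by)+2\omega_m(\bz).
\end{equation}
The left side is at least $2d-\eta$. The maximum on the right is at most
$\|u_m+u_n\|+\max\{\|u_n+v_n\|,\|u_m+v_m\|\}$. Consequently,
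\begin{equation}
\label{e:lower}
2d-2\eta\leq\limsup_m\limsup_n\|u_m+u_n\|.
\end{equation}

Next, set $r_m:=\liminf_n\|u_m-u_n\|=\liminf_n\|y_m-y_n\|$. A weakly
convergent subsequence of $\by$ realizing this limit inferior has a limit
$p\in F$ with $\|y_m-p\|\leq r_m$. Then
$\|y_n-p\|\leq r_m+\omega_m(\by)$ for all $n\geq m$. Since $q=\bar y$, the
same bound holds for $\|q-p\|$. Thus
$d=\lim_n\|y_n-q\|\leq2r_m+2\omega_m(\by)$, and so $\liminf_mr_m\geq d/2$.

Let $d<d'<3d/2$. For each large $m$ and all sufficiently large $n$, we have
$\|u_m\|\leq d'$, $\|u_n\|\leq d'$, and $\|u_m-u_n\|\geq d'/3$. By
\eqref{e:gamma} and \eqref{e:lower}, $2d-2\eta\leq2d'(1-\gamma)$. Letting
$d'\downarrow d$ yields $\eta\geq\gamma d$.
\end{proof}

In the language of ordered spaces, $K$ is a normal cone. This brings
Perron-Frobenius theory into play. The next result is a variant of a theorem
of Bonsall \cite{Bonsall}; we give a proof that does not require
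completeness. Operators on $X$ act on sequences term by term.

\begin{proposition}
\label{p:PF}
Let $U\colon X\to X$ be bounded and linear with $U(K)\subseteq K$, and
suppose that $|\bu|>0$ for some $\bu\in K$. Then there is $\rho\geq0$ such
that
\begin{equation}
\label{e:PF}
(\forall\varepsilon>0)(\exists\,\bw\in K)\quad
|U\bw-\rho\bw|<\varepsilon|\bw|.
\end{equation}
\end{proposition}
\begin{proof}
Set $\rho:=\limsup_k|U^k\bu|^{1/k}\leq\|U\|$. If $\rho=0$ and \eqref{e:PF}
failed for some $\varepsilon$, then $|U^k\bu|\geq\varepsilon^k|\bu|$ for all
$k$, which is absurd.

So assume that $\rho>0$. Put $V:=U/\rho$ and $a_k:=|V^k\bu|$, and let $t>1$.
Because $\limsup_ka_k^{1/k}=1$, we can choose first $N\geq1$ and then $M>N$
such that
\[
0<t^{-N}a_0\leq(t-1)a_N\qquad\text{and}\qquad t^{N-M}a_M\leq(t-1)a_N.
\]
Define
\[
\bw_-:=\sum_{0\leq k<N}t^{k-N}V^k\bu,\qquad
\bw_+:=\sum_{N\leq k<M}t^{N-k}V^k\bu,\qquad\bw:=\bw_-+\bw_+.
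\]
All summands lie in $K$. By Proposition~\ref{p:normal}, each of $|\bw_-|$,
$|\bw_+|$, and $a_N$ is at most $|\bw|/\gamma$; in particular, $|\bw|>0$.
Shifting the summation indices gives
\[
V\big(t\bw_-+t^{-1}\bw_+\big)=\bw-t^{-N}\bu+t^{N-M}V^M\bu.
\]
Hence
\[
|V\bw-\bw|\leq(t-1)\|V\|\big(|\bw_-|+|\bw_+|\big)+2(t-1)a_N
\leq\frac{2(t-1)(\|V\|+1)}{\gamma}\,|\bw|.
\]
Taking $t$ close to $1$ proves \eqref{e:PF}.
\end{proof}

Our last preparation involves no symmetry. We call $T$ \emph{polynomial near}
$p\in F$ if there are $r>0$ and $N\geq1$ such that $C$ contains the closed
ball of radius $r$ about $p$ and, for every unit vector $h$, the map
$s\mapsto T(p+sh)$ agrees on $[-r,r]$ with an $X$-valued polynomial of
degree at most $N$. We show that this local property implies, on every
bounded set, the inequality that Br\'ezis and Browder \cite{BB} assumed (in
an equivalent form) in their strong ergodic theorem.

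\begin{proposition}
\label{p:poly}
Suppose that $X$ is a Hilbert space and that $T$ is polynomial near
$0\in F$. Set $D(x):=\|x\|^2-\|Tx\|^2\geq0$. Then for every $M>0$ there is
$c\geq0$ such that
\[
\|Tx+Ty\|^2\leq\|x+y\|^2+c\big(D(x)+D(y)\big)
\]
for all $x,y\in C$ of norm at most $M$.
\end{proposition}
\begin{proof}
Put $D(x,y):=\scal{x}{y}-\scal{Tx}{Ty}$. Nonexpansiveness means that
\begin{equation}
\label{e:Dupper}
(\forall x,y\in C)\quad2D(x,y)\leq D(x)+D(y).
\end{equation}
For $x\in C$ and $s\in\left[0,1\right[$, we have
\begin{align*}
\|T(sx)-sTx\|^2
&=(1-s)\|T(sx)\|^2+s\|T(sx)-Tx\|^2-s(1-s)\|Tx\|^2\\
&\leq(1-s)\big(s^2\|x\|^2-D(sx)\big)+s(1-s)^2\|x\|^2-s(1-s)\|Tx\|^2\\
&=(1-s)\big(sD(x)-D(sx)\big).
\end{align*}
The case $s=1$ being trivial, it follows that
\begin{equation}
\label{e:ray}
(\forall s\in[0,1])\quad
\|T(sx)-sTx\|^2\leq D(x)\quad\text{and}\quad0\leq D(sx)\leq D(x).
\end{equation}

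Let $\sigma:=\min\{1,r/M\}$ and $\|x\|\leq M$. On $[-\sigma,\sigma]$, both
$s\mapsto T(sx)-sTx$ and $s\mapsto D(sx)$ are polynomials of degree at most
$2N$. Lagrange interpolation at $2N+1$ equally spaced nodes of $[0,\sigma]$
provides $\beta\geq1$, depending only on $N$, such that
$\|f(-\sigma)\|\leq\beta\max_{[0,\sigma]}\|f\|$ for every scalar or
$X$-valued polynomial $f$ of degree at most $2N$. Writing
$\hat x:=-\sigma x$ and $E(x):=T\hat x+\sigma Tx$, we deduce from
\eqref{e:ray} that
\begin{equation}
\label{e:reflect}
\|E(x)\|^2\leq\beta^2D(x)\qquad\text{and}\qquad D(\hat x)\leq\beta D(x).
\end{equation}
The same holds for $y$. Since $\sigma x+\hat x=0$, bilinearity gives
\[
\sigma^2D(x,y)+\sigma D(\hat x,y)+\sigma D(x,\hat y)+D(\hat x,\hat y)
=-\scal{E(x)}{E(y)}.
\]
Together with \eqref{e:Dupper} and \eqref{e:reflect}, this yields
\[
-2\sigma^2D(x,y)\leq
\big(\sigma(1+\beta)+\beta+\beta^2\big)\big(D(x)+D(y)\big).
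\]
As $\|Tx+Ty\|^2-\|x+y\|^2=-D(x)-D(y)-2D(x,y)$, we may take
$c:=(1+\beta)^2/\sigma^2$.
\end{proof}

Below, an \emph{action} of a compact group $G$ on $X$ is a representation by
bounded linear operators such that $g\mapsto gx$ is continuous for each $x$.
We write $X^G$ for the subspace of vectors fixed by every $g\in G$.

\begin{theorem}[main result]
\label{t:main}
Assume \eqref{e:T}, \eqref{e:lambda}, and one of the following.
\begin{enumerate}[(i)]
\item $T$ commutes with a map $S\colon x\mapsto Ux+b$, where $b\in X$ and
$U$ is a bounded linear operator satisfying \eqref{e:spec}.
\item $T$ commutes with every element of a compact group $G$ acting on $X$,
and $\dim X^G<\infty$.
\item $X$ is a Hilbert space, and $T$ is polynomial near some point of $F$.
\end{enumerate}
Then, for every $x_0\in C$, the sequence given by
$x_{n+1}:=T_{\lambda_n}x_n$ converges strongly to a point in $F$.
\end{theorem}
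\begin{proof}
Write $\bx=(x_n)_\nnn$.

(i): Being affine, $S$ commutes with each $T_{n,m}$. If $\bz$ is an
almost-orbit, then $\omega_m(S\bz)\leq\|U\|\,\omega_m(\bz)$, so $S\bz$ is an
almost-orbit, and $e(S\bz)=Ue(\bz)$. Thus $U(K)\subseteq K$.

Suppose that $|e(\bx)|>0$, and take $\rho\geq0$ from
Proposition~\ref{p:PF}. By \eqref{e:spec}, there is a bounded finite-rank
projection $P$ onto $\ker(U-\rho\Id)$, and $U-\rho\Id$ is bounded below on
$\ker P$. So there is $\beta>0$ with
\[
(\forall x\in X)\quad\|x\|\leq\beta\|Ux-\rho x\|+\|Px\|.
\]
If $\bw\in K$, then $\|w_n\|\to|\bw|$ and $\|Pw_n\|\to0$ along $\mathcal U$.
Hence $|\bw|\leq\beta|U\bw-\rho\bw|$ for all $\bw\in K$, which contradicts
\eqref{e:PF}.

(ii): For each $g\in G$, the sequence $g\bx$ is an orbit. Therefore
\begin{equation}
\label{e:equi}
(\forall g,h\in G)\quad\sup_n\|gx_n-hx_n\|\leq\|gx_0-hx_0\|,
\end{equation}
and $g\mapsto g\bx$ is continuous from $G$ to $\ell^\infty(X)$. Let $\mu$ be
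the Haar probability measure of $G$. By Proposition~\ref{p:almost}, the
average
\[
\by^O:=\frac1{\mu(O)}\int_Og\bx\,d\mu(g)
\]
is an almost-orbit whenever $O$ is a Borel set with $\mu(O)>0$. The terms of
$\by^G$ lie in the finite-dimensional space $X^G$, so they converge strongly
along $\mathcal U$. Hence $|e(\by^G)|=0$.

Given $\varepsilon>0$, let $O:=\{g\in G\mid\|gx_0-x_0\|<\varepsilon\}$. This
set is open and nonempty, so $\mu(O)>0$. Splitting the integral over $G$
gives $e(\by^G)=\mu(O)e(\by^O)+\bv$ for some $\bv\in K$.
Proposition~\ref{p:normal} now forces $|e(\by^O)|=0$. By \eqref{e:equi},
$\sup_n\|x_n-y^O_n\|\leq\varepsilon$, and thus $|e(\bx)|\leq2\varepsilon$.
Since this holds for all $\varepsilon>0$, we get $|e(\bx)|=0$.

(iii): After a translation, $T$ is polynomial near $0\in F$. By
Fact~\ref{f:basic}, $x_n\rightharpoonup p$ for some $p\in F$,
$x_n-Tx_n\to0$, and $\|x_n\|$ decreases to some $d\geq0$. Convexity of
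$\|\cdot\|^2$ gives $\|x_{n+1}\|^2\leq\|x_n\|^2-\lambda_nD(x_n)$, so
$\sum_n\lambda_nD(x_n)<\infty$. By Proposition~\ref{p:poly}, we may apply
Proposition~\ref{p:compare} with $x'_n=Tx_n$, $y_n=-x_n$, $y'_n=-Tx_n$, and
$\alpha_n=cD(x_n)$. The result is
\[
(\forall m\in\NN)\quad
4d^2\leq\|x_m\|^2+2\scal{x_m}{p}+d^2+2c\sum_{n\geq m}\lambda_nD(x_n).
\]
Letting $m\to\infty$ gives $d\leq\|p\|$. Therefore
$\lim_n\|x_n-p\|^2=d^2-\|p\|^2\leq0$.
\end{proof}

\begin{remark}[odd, linear, and affine mappings]
Theorem~\ref{t:main}(i) with $S=-\Id$ is the odd case. Now suppose that
$C=X$ is a Hilbert space and $T$ is affine. Then (i) applies with
$Sx=2p-x$, where $p\in F$, and (iii) applies with degree $1$. Here $F$ is an
affine subspace, so $P_Fx_n=P_Fx_0$ for all $n$ by
\cite[Proposition~5.9]{BC2017}. The limit is thus $P_Fx_0$, and we recover
Fact~\ref{f:BBG}.
\end{remark}

\begin{remark}[symmetries other than oddness]
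The operator $U$ in (i) need not be invertible or nonexpansive. If $U$ is an
isometry, then \eqref{e:spec} has to be checked only for $\rho=1$. In a
complex space, viewed as a real one, (i) applies as soon as $T$ commutes
with multiplication by one scalar
$\zeta\in\mathbb C\smallsetminus[0,+\infty[$.

For instance, let $\zeta:=e^{2\pi i/3}$, and let $Q$ be the set of vectors
in complex $\ell^2$ whose entries lie in the triangle
$\operatorname{conv}\{1,\zeta,\zeta^2\}$. If $W$ is complex-linear and
nonexpansive, then (i) applies to $T:=WP_Q$. This mapping is not odd when
$W$ is injective.
\end{remark}

\begin{remark}[polynomial mappings]
Let $C$ be the closed unit ball of real $\ell^2$, let $a_j\in[0,1]$, and let
$W$ be linear and nonexpansive. Then (iii) applies to
\[
T\colon x\mapsto
W\Big(\big(x(j)-a_j\big(x(j)+\tfrac12x(j)^2\big)\big)_j\Big).
\]
In general, (iii) requires nothing beyond nonexpansiveness outside one small
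ball, and the orbit need never enter that ball.
\end{remark}

\section{Limiting examples}
\label{s:sharp}

We construct two mappings, each of which defeats strong convergence for
every parameter sequence satisfying \eqref{e:lambda}. Elements of $\ell^2$
are indexed as $x=(x(j))_{j\geq j_0}$, where $j_0$ will be chosen later.
Terms with index $j_0-1$ are read as $0$. Let $\mathsf e_j$ be the standard
unit vectors, let $P_j$ be the projection onto the coordinates $\leq j$, and
let $B_+$ be the set of nonnegative vectors in the closed unit ball.

\begin{proposition}
\label{p:flux}
Let $0<\varepsilon_{j+1}\leq\varepsilon_j/2$ for all $j\geq j_0$. Suppose
that $T(B_+)\subseteq B_+$ and that, for all $x\in B_+$ and $j\geq j_0$,
\begin{equation}
\label{e:flux}
\|P_jTx\|^2\leq\|P_jx\|^2-\varepsilon_jx(j)^2
\qquad\text{and}\qquad
(Tx)(j)\geq(1-3\varepsilon_j)x(j).
\end{equation}
Then every orbit starting in $B_+$ satisfies, for all $j\geq j_0$,
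\begin{equation}
\label{e:var}
\sum_\nnn\lambda_n\varepsilon_jx_n(j)\leq4
\qquad\text{and}\qquad
\sum_\nnn\lambda_n|(Tx_n-x_n)(j)|\leq25.
\end{equation}
\end{proposition}
\begin{proof}
By convexity,
$\|P_ix_{k+1}\|^2\leq\|P_ix_k\|^2-\lambda_k\varepsilon_ix_k(i)^2$. Hence
$\sum_{k\geq n}\lambda_kx_k(i)^2\leq\|P_ix_n\|^2/\varepsilon_i$. Fix $j$ and
put $M_n:=\|P_jx_n\|\leq1$. Summing over $i\leq j$ gives
\[
Q_n:=\sum_{k\geq n}\lambda_kM_k^2\leq2M_n^2/\varepsilon_j.
\]
Consequently,
\[
\lambda_nM_n^2=Q_n-Q_{n+1}
\leq2\sqrt{2/\varepsilon_j}\,M_n\big(\sqrt{Q_n}-\sqrt{Q_{n+1}}\big).
\]
Dividing by $M_n$ when $M_n\neq0$ and summing, we get
$\sum_n\lambda_nM_n\leq4/\varepsilon_j$. This implies the first bound. Next,
\eqref{e:flux} yields
\[
\lambda_n|(Tx_n-x_n)(j)|\leq
x_{n+1}(j)-x_n(j)+6\lambda_n\varepsilon_jx_n(j),
\]
and summation gives the second bound.
\end{proof}

Hundal's composition of two projections \cite{Hundal} is a positively
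homogeneous mapping whose iterates need not converge strongly. The following
explicit mapping has the advantage of covering all parameter sequences.

\begin{example}[a positively homogeneous mapping]
\label{ex:R}
Let $j_0:=8$ and $\varepsilon_j:=4^{-j}$, and define
$R\colon\ell^2\to\ell^2$ by
\[
(Rx)(j):=\sqrt{(1-\varepsilon_j)x(j)^2+\varepsilon_{j-1}x(j-1)^2}.
\]
Then $R$ is nonexpansive, $R(\rho x)=\rho Rx$ for all $\rho\geq0$, and
$\Fix R=\{0\}$. The orbit of $R$ starting at $\mathsf e_{j_0}$ converges
weakly to $0$, but $\|x_n\|^2\geq\frac12$ for all $n$.
\end{example}
\begin{proof}
Homogeneity and $\|Rx\|=\|x\|$ are clear. The triangle inequality in $\RR^2$
gives $|(Rx-Ry)(j)|\leq(R(x-y))(j)$, so $R$ is nonexpansive. The first
relation in \eqref{e:flux} holds with equality on $\ell^2$, which shows that
$\Fix R=\{0\}$. For $x\in B_+$, we have
$-\varepsilon_jx(j)\leq(Rx-x)(j)\leq2^{1-j}$. So Proposition~\ref{p:flux}
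applies, and
\[
\sum_\nnn\lambda_n\|Rx_n-x_n\|^2\leq25\sum_{j\geq8}2^{1-j}
=\tfrac{25}{64}<\tfrac12.
\]
It remains to use
$\|x_{n+1}\|^2=\|x_n\|^2-(1-\lambda_n)\lambda_n\|Rx_n-x_n\|^2$ and
Fact~\ref{f:basic}(iii).
\end{proof}

Fix any parameters satisfying \eqref{e:lambda}. Say that an operator, or a
group of operators, \emph{forces strong convergence} if all orbits converge
strongly whenever $C$ and $T$ are as in \eqref{e:T} and $T$ commutes with
it.

\begin{theorem}[the symmetry conditions are sharp]
\label{t:sharp}
Let $X$ be a Hilbert space. A compact group $G$ acting on $X$ forces strong
convergence if and only if $\dim X^G<\infty$. For a bounded linear operator
$U$ on $X$, the following are equivalent.
\begin{enumerate}[(i)]
\item $U$ satisfies \eqref{e:spec}.
\item $U+L$ forces strong convergence for every compact linear operator $L$.
\item Every operator in some norm neighborhood of $U$ forces strong
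convergence.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\dim X^G<\infty$, apply Theorem~\ref{t:main}(ii). Otherwise, take for
$C$ a subspace of $X^G$ isometric to $\ell^2$, and for $T$ the mapping $R$
of Example~\ref{ex:R}.

The operators with closed range and finite-dimensional kernel form an open
set that is invariant under compact perturbations
\cite[Section~IV.5]{Kato}. Hence \eqref{e:spec} is stable under compact
perturbations. It is also stable under small ones, because only $\rho$ in
the compact interval $[0,\|U\|+1]$ need be considered. By
Theorem~\ref{t:main}(i), condition (i) therefore implies (ii) and (iii).

Conversely, suppose that \eqref{e:spec} fails at $\rho\geq0$, and let
$\varepsilon>0$. Then $U-\rho\Id$ is not bounded below on any closed
subspace of finite codimension. So there is an orthonormal sequence
$(h_k)_{k\geq1}$ with $\|Uh_k-\rho h_k\|\leq2^{-k}\varepsilon$. The operator
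\[
L:=\sum_{k\geq1}\scal{\cdot}{h_k}(\rho h_k-Uh_k)
\]
is compact, and $\|L\|\leq\varepsilon$. On
$C:=\overline{\operatorname{span}}\{h_k\}_{k\geq1}\cong\ell^2$ we have
$U+L=\rho\Id$, which commutes with $R$. Thus both (ii) and (iii) fail.
\end{proof}

Finally, ``polynomial'' cannot be weakened to ``real-analytic'' in
Theorem~\ref{t:main}(iii). The mapping $R$ passes mass from one coordinate
to the next roughly along the field $(s,t)\mapsto(-s,s^2/t)$. We replace
$1/t$ by polynomials of growing degree.

\begin{example}[a real-analytic mapping]
\label{ex:analytic}
There is a nonexpansive self-mapping $T$ of the closed unit ball $C$ of
$\ell^2$ that extends to an entire mapping of complex $\ell^2$ and satisfies
$\Fix T=\{0\}$, with the following property. For all parameters satisfying
\eqref{e:lambda}, the orbit starting at $\mathsf e_{j_0}$ converges weakly
to $0$, but $\|x_n\|^2\geq\frac12$ for all $n$.
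\end{example}
\begin{proof}
\emph{Step 1: Polynomials.} For $j\geq2$, set
\[
\delta_j:=j^{-3/2},\qquad\kappa_j:=\exp(-j^{6/5}),\qquad
\varepsilon_j:=\exp(-j^2\log j).
\]
Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$, and define
\begin{align*}
w_j(t)&:=\frac{\mathcal T_{j^2}(1-2t)}{\mathcal T_{j^2}(1+2\delta_j)},&
p_j(t)&:=\frac{1-w_j(t)}{t+\delta_j},\\
h_j&:=p_j'+p_j^2,&
q_j(t)&:=\int_0^t\Big(2\kappa_j+\frac{h_j(s)^2}{\kappa_j}\Big)ds.
\end{align*}
Since $w_j(-\delta_j)=1$, all four are polynomials, of degree at most
$4j^2$. We have
\[
\mathcal T_{j^2}(1+2\delta_j)
\geq\tfrac12\big(1+2\sqrt{\delta_j}\big)^{j^2}\geq\tfrac12\exp(j^{5/4}),
\]
while $|\mathcal T_N|\leq1$ and $|\mathcal T_N'|\leq N^2$ on $[-1,1]$. So
$|w_j|\leq2\exp(-j^{5/4})$ and $|w_j'|\leq4j^4\exp(-j^{5/4})$ on $[0,1]$.
Moreover,
\[
h_j(t)=-\frac{w_j'(t)}{t+\delta_j}
-\frac{w_j(t)(1-w_j(t))}{(t+\delta_j)^2}.
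\]
Hence, for all large $j$ and all $t\in[0,1]$,
\begin{equation}
\label{e:small}
|w_j(t)|\leq\kappa_j,\quad|h_j(t)|\leq\kappa_j,\quad
0\leq p_j(t)\leq2/\delta_j,\quad0\leq q_j(t)\leq3\kappa_jt.
\end{equation}
By Bernstein's growth estimate (see \cite{BE}), every polynomial $f$
satisfies $|f(z)|\leq(4|z|+3)^{\deg f}\max_{[0,1]}|f|$ for $z\in\mathbb C$.
Together with Cauchy's estimate, this shows that $p_j$, $q_j$, and their
derivatives are bounded by $\exp(O(j^2))$ on each fixed disc.

\emph{Step 2: The mapping.} Put
\[
A_j(s,t):=\big((1+\kappa_j)s,\ q_j(t)-s^2p_j(t)\big).
\]
On $[-1,1]^2$, this map has a Lipschitz constant $L_j\leq\exp(O(j^2))$. The
quadratic form of its Jacobian at $(s,t)$, evaluated at $(a,b)$, equals
\[
\kappa_ja^2+\big(a-sp_j(t)b\big)^2+\big(q_j'(t)-s^2h_j(t)\big)b^2.
\]
As $q_j'\geq\kappa_j+|h_j|$ on $\RR$, the map $A_j$ is $\kappa_j$-strongly
monotone on $[-1,1]^2$. Note that
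$\log(\varepsilon_j/\varepsilon_{j+1})=O(j\log j)$. We can therefore fix
$j_0$ so large that $\sum_{j\geq j_0}\delta_j\leq1/200$ and, for all
$j\geq j_0$, we have \eqref{e:small} and
\begin{equation}
\label{e:j0}
\varepsilon_jL_j^2\leq\kappa_j\leq\delta_j,\qquad
2\varepsilon_{j+1}\leq\varepsilon_j\leq\tfrac14,\qquad
3\kappa_j\varepsilon_j\leq\delta_j\varepsilon_{j+1}.
\end{equation}
Let $\hat A_jx\in\ell^2$ be the vector with $A_j(x(j),x(j+1))$ in
coordinates $j,j+1$ and zeros elsewhere. Define
\[
A:=\sum_{j\geq j_0}\varepsilon_j\hat A_j,\qquad T:=\Id-A.
\]
By Step~1, this series of polynomials converges uniformly on bounded subsets
of complex $\ell^2$, so $T$ is entire.

For $x,y\in C$, write $\Delta_j:=|x(j)-y(j)|^2+|x(j+1)-y(j+1)|^2$. Each
coordinate receives contributions from at most two terms of the series.
Hence
\begin{equation}
\label{e:coco}
\|Ax-Ay\|^2\leq2\sum_j\varepsilon_j^2L_j^2\Delta_j
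\leq2\sum_j\varepsilon_j\kappa_j\Delta_j\leq2\scal{x-y}{Ax-Ay}.
\end{equation}
Thus $T$ is nonexpansive on $C$. Since $T0=0$, we have $T(C)\subseteq C$.
The last inequality in \eqref{e:coco} shows that $0$ is the only fixed point
in $C$.

\emph{Step 3: Verification of \eqref{e:flux}.} Let $x\in B_+$, and put
$f_j(x):=\varepsilon_jx(j)^2p_j(x(j+1))\geq0$. By \eqref{e:small} and
\eqref{e:j0}, $\varepsilon_{j-1}q_{j-1}(x(j))\leq\varepsilon_jx(j)$.
Therefore
\begin{equation}
\label{e:coord}
\begin{split}
(Tx-x)(j)&=f_{j-1}(x)-\varepsilon_{j-1}q_{j-1}(x(j))
-\varepsilon_j(1+\kappa_j)x(j)\\
&\geq f_{j-1}(x)-3\varepsilon_jx(j).
\end{split}
\end{equation}
This gives the second relation in \eqref{e:flux}, and also
$T(B_+)\subseteq B_+$.

For the first relation, set $y:=(\Id-\sum_{i<j}\varepsilon_i\hat A_i)P_jx$.
The estimate \eqref{e:coco} also holds for partial sums, so
$\|y\|\leq\|P_jx\|$. As in \eqref{e:coord},
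$y(j)\geq(1-\varepsilon_j)x(j)$. With
$\theta:=\varepsilon_j(1+\kappa_j)\in[\varepsilon_j,2\varepsilon_j]$, we
have $P_jTx=y-\theta x(j)\mathsf e_j$. Hence
\[
\|P_jTx\|^2\leq\|P_jx\|^2-\theta(2-2\varepsilon_j-\theta)x(j)^2
\leq\|P_jx\|^2-\varepsilon_jx(j)^2.
\]

\emph{Step 4: The norms stay large.} Using
$tp_j(t)=1-w_j(t)-\delta_jp_j(t)$, we find
\[
\scal{(s,t)}{A_j(s,t)}
=\big(\kappa_j+w_j(t)\big)s^2+\delta_js^2p_j(t)+tq_j(t).
\]
For $x\in B_+$, it now follows from \eqref{e:small} and \eqref{e:j0} that
\[
\scal{x}{Ax}\leq\sum_{j\geq j_0}\delta_j
\big(2\varepsilon_jx(j)+f_j(x)+\varepsilon_{j+1}x(j+1)\big).
\]
Let $x_0:=\mathsf e_{j_0}$. By \eqref{e:coord} and \eqref{e:var},
$\sum_n\lambda_nf_j(x_n)\leq25+3\cdot4=37$. Using \eqref{e:var} once more,
we obtain
\[
\sum_\nnn\lambda_n\scal{x_n}{Ax_n}
\leq(8+37+4)\sum_{j\geq j_0}\delta_j<\tfrac14.
\]
Since $\|x_{n+1}\|^2\geq\|x_n\|^2-2\lambda_n\scal{x_n}{Ax_n}$, we conclude
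that $\|x_n\|^2\geq\frac12$ for all $n$. Weak convergence to $0$ follows
from Fact~\ref{f:basic}(iii).
\end{proof}

\section{Conclusions}
\label{s:last}

A linear mapping commutes with $-\Id$ and is a polynomial of degree one.
Each of these two features leads to a much wider class of nonexpansive
mappings whose Krasnosel'ski\u\i-Mann iterates converge strongly under the
divergent-series condition. In Hilbert space, we determined exactly which
compact groups force strong convergence, and which linear operators do so
stably under small or compact perturbations. Polynomials of any degree give
strong convergence, whereas real-analytic mappings need not.

Two questions remain. We do not know whether Theorem~\ref{t:main}(iii)
extends to uniformly convex spaces. We also have no characterization of the
individual operators that force strong convergence when stability under
perturbations is not required.

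\end{document}
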